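\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mbI}{\mathbb{I}}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\diff}{\mathrm{d}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the\\ Variance Reduced Median-of-Means Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance reduced median-of-means (VRMOM) estimator of Tu, Liu, Mao and Chen combines local sample means, some of which may have been replaced by arbitrary values. Their main theorem says that it is asymptotically normal, with an efficiency that approaches $3/\pi$ as the number of quantile levels grows. This paper gives a short and elementary proof of that theorem. Beyond the classical limit theorems for i.i.d.\ sums, the proof needs one lemma, which follows from the variance of a binomial count and the monotonicity of a distribution function. It uses no exponential inequality, no empirical process theory and no convergence rate for the sample variance. As a result, a logarithmic lower bound on the number of machines disappears, and more machines are allowed under heavy tails. The same setup gives a finite-sample bound on the mean squared error, which implies the known convergence rate.
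\end{abstract}

\noindent\textbf{keywords:} asymptotic normality, Byzantine robustness, median-of-means, one-step estimator

\section{Introduction}

Suppose that $N=(m+1)n$ independent copies of a random variable $X$ are split into batches $\mcH_0,\dots,\mcH_m$ of size $n$. A reliable master machine holds $\mcH_0$, and each of $m$ workers holds one of the other batches. The master wants to estimate $\mu=\mbE(X)$ from the local sample means, but a fraction $\alpha_n$ of the workers cannot be trusted.

\begin{definition}[Byzantine Failures]\label{def:byz}
For some set $\mcB\subseteq\{1,\dots,m\}$ with at most $\alpha_nm$ elements, the master receives
\[
\bar X_j=
\begin{cases}
n^{-1}\sum_{i\in\mcH_j}X_i, & j\notin\mcB,\\
\text{an arbitrary real number}, & j\in\mcB,
\end{cases}
\qquad 0\le j\le m.
\]
Both $\mcB$ and the false messages may depend on all the data.
\end{definition}

The median of the messages, known as the median-of-means (MOM) estimator, withstands such failures, but its asymptotic efficiency is $2/\pi$. \citet{tu2021} improved it by one Newton step for a loss built from $K$ quantile levels. Their main theorem states that the resulting VRMOM estimator is asymptotically normal, and that its efficiency tends to $3/\pi$ as $K\to\infty$.

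The difficulty in this theorem is that the Newton step evaluates a discontinuous function at a random location and a random scale. The goal of this paper is to show that second moments are enough to handle both.

\subsection{Contributions and Related Works}

The proof in \citet{tu2021} is quantitative.\footnote{Theorem and lemma numbers refer to the arXiv version.} From an exponential inequality, it derives a uniform bound on the increments of an empirical process over a net of growing size (their Lemma 3) and a tail bound for the MOM estimator (Lemma 4). It obtains a rate for the sample variance from the Marcinkiewicz--Zygmund theorem, and carries these three rates through a second-order expansion. The limiting efficiency comes from a double integral (Lemma 6). The estimator was later extended to other local statistics by \citet[Theorem 1]{wang2023} and \citet[Theorem 3.1]{wang2024}. Both results keep a polylogarithmic lower bound on $m$, and the second asks for a scale estimate with error $o_{\mbP}(m^{-1/2})$.

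Our contribution is a proof that needs none of the three rates. Of the scale estimate we use only its consistency and its independence from the workers. One qualitative lemma (Lemma \ref{lem:linear}) then replaces both the increment bound and the tail bound. The limiting efficiency is read off from the variance of a uniform variable on $\{0,\dots,K\}$. Like the original proof, we use the Berry--Esseen theorem to compare a local mean with a normal variable.

The devices that we combine are classical. Passing from fixed to random arguments by monotonicity is the idea of P\'olya's theorem on distribution functions. It was used for rank statistics by \citet{jureckova1969}, for sample quantiles by \citet{ghosh1971} and for one-step estimators by \citet{bickel1975}, and Lemma \ref{lem:linear} belongs to this family. It is also well known that, under symmetry, estimating the scale has no first-order effect on a location estimator \citep[Chapter 6]{huber1981}. We treat Byzantine workers as a uniform perturbation of the empirical distribution function, following \citet{yin2018}. \citet{minsker2017} related robust aggregation to the accuracy of the normal approximation. They obtained deviation bounds for the median, and a central limit theorem for exact $M$-estimators with known scale and uncorrupted messages, in the same range of $m$ as ours. The use of composite quantiles to reach efficiency $3/\pi$ goes back to \citet{zou2008}.

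\subsection{Paper Organization and Notations}

Section \ref{sec:main} recalls the estimator and states the results, and Section \ref{sec:conclude} concludes. Complete proofs are in Appendix \ref{sec:proof}.

We write $\Phi$ and $\psi$ for the standard normal distribution function and density, and $\mbI(\cdot)$ for an indicator. The indices $i$, $j$ and $k$ run over observations, machines and quantile levels. Unless stated otherwise, limits are taken as $n\to\infty$, where $m$ may depend on $n$, while $K$ and the law of $X$ are fixed.

\section{Main Results}\label{sec:main}

\subsection{Variance Reduced Median-of-Means Estimator}

Let $\hat\mu$ be any median of $\bar X_0,\dots,\bar X_m$, so that at least half of these numbers are $\le\hat\mu$ and at least half are $\ge\hat\mu$. Let $\hat\sigma^2=n^{-1}\sum_{i\in\mcH_0}(X_i-\bar X_0)^2$ be the sample variance on the master machine. For an integer $K\ge1$, put
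\[
\tau_k=\frac{k}{K+1},\qquad \Delta_k=\Phi^{-1}(\tau_k),\qquad D=\sum_{k=1}^K\psi(\Delta_k).
\]
The VRMOM estimator of \citet{tu2021} is
\begin{equation}\label{eq:vrmom}
\bar\mu=\hat\mu-\frac{\hat\sigma}{(m+1)\sqrt n\,D}\sum_{j=0}^m\sum_{k=1}^K
\left\{\mbI\left(\bar X_j\le\hat\mu+\frac{\hat\sigma\Delta_k}{\sqrt n}\right)-\tau_k\right\}.
\end{equation}

\paragraph{The key idea behind the proof}
Since $\Delta_{K+1-k}=-\Delta_k$ and $\Phi(x)+\Phi(-x)=1$, we have
\begin{equation}\label{eq:symmetry}
\sum_{k=1}^K\tau_k=\frac K2=\sum_{k=1}^K\Phi(s\Delta_k)\qquad\text{for every }s\ge0.
\end{equation}
The indicators in \eqref{eq:vrmom} can therefore be centered at the \emph{estimated} scale with no error at all. Moreover, $\hat\sigma$ is independent of the workers' data, so it acts as a constant when we compute variances. The only random argument left is $\hat\mu$. The indicators are monotone in it, so it is enough to control them at finitely many nonrandom locations.

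\subsection{Theories for VRMOM Estimator}\label{sec:theory}

Throughout, the messages follow Definition \ref{def:byz} and $\sigma^2=\var(X)\in(0,\infty)$. (If $\sigma=0$ and $\alpha_n<1/2$, then $\bar\mu=\mu$.) Let $G$ be the distribution function of $\sqrt n(\bar X_0-\mu)/\sigma$, and let
\[
\rho_n=\sup_{x\in\mbR}|G(x)-\Phi(x)|.
\]

\begin{theorem}[Asymptotic normality of VRMOM]\label{thm:normal}
Suppose that $\mbE|X-\mu|^{2+\kappa}<\infty$ for some $\kappa>0$, and that
\[
m\to\infty,\qquad m=o(\min\{n,n^{\kappa}\}),\qquad \alpha_n=o(m^{-1/2}).
\]
Then $\sqrt N(\bar\mu-\mu)\xrightarrow{d}\mcN(0,\sigma_K^2)$, where
\begin{equation}\label{eq:variance}
\sigma_K^2=\frac{\sigma^2}{D^2}\sum_{k_1,k_2=1}^K\min(\tau_{k_1},\tau_{k_2})\{1-\max(\tau_{k_1},\tau_{k_2})\}
=\frac{K(K+2)}{12D^2}\,\sigma^2 .
\end{equation}
Furthermore, $\sigma_K^2\to\pi\sigma^2/3$ as $K\to\infty$.
\end{theorem}

Theorem 1 of \citet{tu2021} has the same conclusion, the same moment condition and the same condition on $\alpha_n$. It assumes $\log^3n=o(m)$ and $m=o(\min\{n,n^{2\kappa/(2+\kappa)}\})$. These imply our conditions on $m$, because $2\kappa/(2+\kappa)<\kappa$, so their theorem is contained in Theorem \ref{thm:normal}. With three moments, for example, the upper limit on $m$ rises from $o(n^{2/3})$ to $o(n)$.

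The next result applies when the Byzantine fraction is too large for Theorem \ref{thm:normal}. It plays no part in the proof of that theorem.

\begin{theorem}[Convergence rate of VRMOM]\label{thm:rate}
If $\alpha_n\le1/2-\delta$ with $\delta\in(0,1/2)$, then for all $m,n\ge1$,
\[
\big\{\mbE(\bar\mu-\mu)^2\big\}^{1/2}\le
4\left(1+\frac1{\sqrt\delta}+\frac KD\right)\frac{\sigma}{\sqrt n}\left(\alpha_n+\rho_n+\frac2{\sqrt m}\right).
\]
\end{theorem}

If $\mbE|X-\mu|^{2+\kappa}<\infty$, this bound and the Berry--Esseen theorem give
\[
|\bar\mu-\mu|=O_{\mbP}\left(\frac{\alpha_n}{\sqrt n}+\frac1{\sqrt{mn}}+\frac1{n^{(1+\kappa_1)/2}}\right),\qquad\kappa_1=\min(\kappa,1).
\]
This implies Theorem 2 of \citet{tu2021}. Their bound has an additional logarithmic term, and its third exponent is $1/2+\kappa_2/(2+\kappa_2)\le(1+\kappa_1)/2$, where $\kappa_2=\min(\kappa,2)$.

\begin{remark}
For data in $\mbR^p$, the estimator is applied to each coordinate, and the mean squared errors add. The Euclidean error thus obeys the rate above multiplied by $\sqrt p$, as in Theorem 3 of \citet{tu2021}. When $p$ grows, we take the variances and the standardized $(2+\kappa)$-th moments to be bounded uniformly over the coordinates.
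\end{remark}

\section{Conclusions and Future Work}\label{sec:conclude}

The asymptotic normality of the VRMOM estimator follows from the symmetry of its quantile levels, the independence of its scale estimate and the monotonicity of its score. The moment condition is used only to ensure that $\sqrt m\,\rho_n\to0$. Our proof gives no rate for the remainder in the linear expansion. \citet{tu2021} use such a rate for their normality results in growing dimension, including those for distributed risk minimization, which we have not treated. Whether these admit an equally short proof is a natural next question.

\appendix
\section*{Appendix}

Appendix \ref{sec:lemmas} fixes notation, quotes the Berry--Esseen theorem and proves the one lemma that we need. Appendix \ref{sec:proofs} proves the two theorems.

\section{Proof of Theories for VRMOM Estimator}\label{sec:proof}

\subsection{Technical Lemmas}\label{sec:lemmas}

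After shifting and rescaling all data and messages, we may assume that $\mu=0$ and $\sigma=1$. Write $M=m+1$. For every machine, Byzantine or not, let $Z_j=n^{-1/2}\sum_{i\in\mcH_j}X_i$. These variables are i.i.d.\ with distribution function $G$. Define
\[
F(x)=\frac1M\sum_{j=0}^m\mbI(\sqrt n\,\bar X_j\le x),\qquad
W(x)=\frac1{\sqrt M}\sum_{j=1}^m\{\mbI(Z_j\le x)-G(x)\}.
\]
The master is left out of $W$, so $W$ is independent of $\hat\sigma$. To pass from $F-\Phi$ to $W/\sqrt M$, we restore the corrupted messages, replace $\Phi$ by $G$, and drop the term $j=0$. These steps cost at most $\alpha_n$, $\rho_n$ and $1/M$, so
\begin{equation}\label{eq:compare}
\sup_x\big|\sqrt M\{F(x)-\Phi(x)\}-W(x)\big|\le\varepsilon_n:=\sqrt M\,(\alpha_n+\rho_n+1/M).
\end{equation}
The formula for the variance of a binomial count gives, for nonrandom $x$ and $y$,
\begin{equation}\label{eq:binomial}
\mbE\,W(x)^2\le1,\qquad
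\mbE\{W(y)-W(x)\}^2\le|G(y)-G(x)|\le|\Phi(y)-\Phi(x)|+2\rho_n .
\end{equation}
Finally, let $U=\sqrt N\hat\mu$, so that $U/\sqrt M$ is a median of $F$. By \eqref{eq:symmetry} with $s=\hat\sigma$, the definition \eqref{eq:vrmom} reads
\begin{equation}\label{eq:identity}
\sqrt N\bar\mu=U-\frac{\hat\sigma}{D}\sum_{k=1}^KS_{\Delta_k}(U),
\qquad\text{where}\quad
S_x(u)=\sqrt M\left\{F\Big(\hat\sigma x+\frac u{\sqrt M}\Big)-\Phi(\hat\sigma x)\right\}.
\end{equation}

\begin{lemma}\label{lem:be}
(Berry--Esseen theorem; see \citealp[Section 9.1]{chow1997}) If $\mbE|X|^{2+\kappa}<\infty$ with $0<\kappa\le1$, then $\rho_n\le C_\kappa\,\mbE|X|^{2+\kappa}\,n^{-\kappa/2}$, where $C_\kappa$ depends only on $\kappa$.
\end{lemma}

\begin{lemma}\label{lem:linear}
(Asymptotic linearity) Under the assumptions of Theorem \ref{thm:normal}, for every fixed $x\in\mbR$ and every sequence of random variables $V=O_{\mbP}(1)$,
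\[
S_x(V)=W(x)+\psi(x)V+o_{\mbP}(1).
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:be}, with exponent $\min(\kappa,1)$, gives $\varepsilon_n\to0$. The law of large numbers gives $\hat\sigma\to1$ in probability. Let $R(u)=S_x(u)-W(x)-\psi(x)u$.

First fix $u\in\mbR$ and put $y=\hat\sigma x+u/\sqrt M$, so that $y\to x$ in probability. By \eqref{eq:compare},
\[
|R(u)|\le\varepsilon_n+|W(y)-W(x)|+\big|\sqrt M\{\Phi(y)-\Phi(\hat\sigma x)\}-\psi(x)u\big|.
\]
The last term is $o_{\mbP}(1)$ by the mean value theorem and the continuity of $\psi$. Since $y$ is independent of $W$, \eqref{eq:binomial} bounds the second moment of the middle term by $\mbE|\Phi(y)-\Phi(x)|+2\rho_n$, which tends to $0$ by bounded convergence. Hence $R(u)=o_{\mbP}(1)$.

Now fix an integer $L\ge1$. If $|V|\le L$, then $a\le V\le b$ for two adjacent points $a,b$ of the grid $\{\ell/L:\ell\in\mathbb Z,\ |\ell|\le L^2\}$. As $S_x$ is nondecreasing and $0<\psi(x)<1$, we have $R(a)-1/L\le R(V)\le R(b)+1/L$. On the event $\{|V|\le L\}$, therefore,
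\[
|R(V)|\le\frac1L+\max_{|\ell|\le L^2}|R(\ell/L)|=\frac1L+o_{\mbP}(1),
\]
because the grid is finite and does not depend on $n$. For any $\eta>0$ and $L>1/\eta$, this gives $\limsup_n\mbP(|R(V)|>\eta)\le\limsup_n\mbP(|V|>L)$. Let $L\to\infty$.
\end{proof}

\subsection{Proofs of the results in Section \ref{sec:theory}}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Fix $L>0$. Since $U/\sqrt M$ is a median of $F$, the event $U>L$ forces $S_0(L)\le0$, and $U<-L$ forces $S_0(-L)\ge0$. Lemma \ref{lem:linear} gives $S_0(\pm L)=W(0)\pm\psi(0)L+o_{\mbP}(1)$, and $\psi(0)>1/3$. By Chebyshev's inequality and \eqref{eq:binomial},
\[
\mbP(|U|>L)\le\mbP\big(|W(0)|\ge L/3\big)+o(1)\le9/L^2+o(1).
\]
Thus $U=O_{\mbP}(1)$, and we may apply Lemma \ref{lem:linear} with $V=U$ in \eqref{eq:identity}. As $\hat\sigma\to1$ in probability and each $W(\Delta_k)$ is $O_{\mbP}(1)$,
\begin{equation}\label{eq:expansion}
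\sqrt N\bar\mu=(1-\hat\sigma)U-\frac{\hat\sigma}D\sum_{k=1}^KW(\Delta_k)+o_{\mbP}(1)
=-\frac1{D\sqrt M}\sum_{j=1}^m\{h(Z_j)-\mbE h(Z_j)\}+o_{\mbP}(1),
\end{equation}
where $h(z)=\sum_{k=1}^K\mbI(z\le\Delta_k)$. For each $n$, the variables $h(Z_j)$ are i.i.d.\ and bounded by $K$. Since $G(\Delta_k)\to\tau_k$, their variance tends to $\var\,h(Z)$, where $Z\sim\mcN(0,1)$. By Lindeberg's central limit theorem, \eqref{eq:expansion} converges in distribution to $\mcN(0,\var\,h(Z)/D^2)$.

Summing the covariances of the indicators in $h(Z)$ gives the first expression in \eqref{eq:variance}. The points $\Delta_k$ cut the line into $K+1$ intervals of equal normal probability, so $h(Z)$ is uniform on $\{0,\dots,K\}$ and has variance $K(K+2)/12$. This gives the second expression. Finally, $D/(K+1)$ is a Riemann sum of the bounded continuous function $\psi\circ\Phi^{-1}$ on $(0,1)$. As $K\to\infty$,
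\[
\frac D{K+1}\to\int_0^1\psi(\Phi^{-1}(t))\,\diff t=\int_{\mbR}\psi(x)^2\,\diff x=\frac1{2\sqrt\pi},
\qquad\text{and so}\qquad\sigma_K^2\to\frac{4\pi}{12}=\frac\pi3. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $T=\sqrt n\,\hat\mu$ and $d=\sup_x|F(x)-\Phi(x)|$. Since $F(T-)\le1/2\le F(T)$, we have $\Phi(|T|)-1/2\le d$. The function $\Phi$ is increasing and concave on $[0,\infty)$, and $\Phi(1)-1/2>1/3$, so $\min(|T|,1)\le3d$. It follows that $|T|\le3d(1+|T|)$, and that $|F(T+x)-\Phi(x)|\le d+\min(|T|,1)\le4d$ for every $x$. Dividing \eqref{eq:identity} by $\sqrt M$, we get
\begin{equation}\label{eq:pathwise}
\sqrt n\,|\bar\mu|\le4d\,\big(1+|T|+\hat\sigma K/D\big).
\end{equation}
At least $M/2$ messages satisfy $|\sqrt n\,\bar X_j|\ge|T|$, and at least $\delta M$ of these are uncorrupted. Hence
\begin{equation}\label{eq:majority}
T^2\le\frac1{\delta M}\sum_{j=0}^mZ_j^2 .
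\end{equation}

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart1990} states that the empirical distribution function $G_m$ of $m$ i.i.d.\ draws from $G$ satisfies $\mbP(\sqrt m\sup_x|G_m(x)-G(x)|>t)\le2e^{-2t^2}$ for all $t>0$. Integration gives $\mbE\sup_xW(x)^2\le1$. By \eqref{eq:compare}, $d$ is at most $(\varepsilon_n+\sup_x|W(x)|)/\sqrt M$. This variable is independent of batch $0$, and its $L^2$ norm is at most $r:=\alpha_n+\rho_n+2/\sqrt m$. The derivation of \eqref{eq:compare} works equally well with any index $j$ dropped in place of $0$. Consequently $\mbE(d^2\xi)\le r^2\,\mbE\xi$ whenever $\xi\ge0$ is a function of the data in a single batch. Taking $\xi=1$, $\xi=Z_j^2$ and $\xi=\hat\sigma^2$, each of mean at most $1$, and using \eqref{eq:majority}, we obtain
\[
\mbE(d^2)\le r^2,\qquad\mbE(d^2T^2)\le r^2/\delta,\qquad\mbE(d^2\hat\sigma^2)\le r^2 .
\]
The theorem follows from \eqref{eq:pathwise} and the triangle inequality in $L^2$.
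\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel(1975)]{bickel1975}
Bickel, P.~J. (1975). One-step Huber estimates in the linear model. \emph{Journal of the American Statistical Association} 70, 428--434.

\bibitem[Chow and Teicher(1997)]{chow1997}
Chow, Y.~S. and H.~Teicher (1997). \emph{Probability Theory: Independence, Interchangeability, Martingales} (3rd ed.). Springer.

\bibitem[Ghosh(1971)]{ghosh1971}
Ghosh, J.~K. (1971). A new proof of the Bahadur representation of quantiles and an application. \emph{Annals of Mathematical Statistics} 42, 1957--1961.

\bibitem[Huber(1981)]{huber1981}
Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem[Jure\v{c}kov\'a(1969)]{jureckova1969}
Jure\v{c}kov\'a, J. (1969). Asymptotic linearity of a rank statistic in regression parameter. \emph{Annals of Mathematical Statistics} 40, 1889--1900.

\bibitem[Massart(1990)]{massart1990}
Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1269--1283.

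\bibitem[Minsker and Strawn(2017)]{minsker2017}
Minsker, S. and N.~Strawn (2017). Distributed statistical estimation and rates of convergence in normal approximation. arXiv:1704.02658.

\bibitem[Tu et~al.(2021)]{tu2021}
Tu, J., W.~Liu, X.~Mao, and X.~Chen (2021). Variance reduced median-of-means estimator for Byzantine-robust distributed inference. \emph{Journal of Machine Learning Research} 22(84), 1--67. arXiv:2103.02860.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, C., X.~Zhu, and L.~Zhu (2023). Byzantine-robust distributed one-step estimation. arXiv:2307.07767.

\bibitem[Wang et~al.(2024)]{wang2024}
Wang, C., L.~Zhu, and X.~Zhu (2024). Distributed quasi-Newton robust estimation under differential privacy. arXiv:2408.12353.

\bibitem[Yin et~al.(2018)]{yin2018}
Yin, D., Y.~Chen, K.~Ramchandran, and P.~Bartlett (2018). Byzantine-robust distributed learning: Towards optimal statistical rates. In \emph{Proceedings of the 35th International Conference on Machine Learning}. arXiv:1803.01498.

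\bibitem[Zou and Yuan(2008)]{zou2008}
Zou, H. and M.~Yuan (2008). Composite quantile regression and the oracle model selection theory. \emph{Annals of Statistics} 36, 1108--1126.

\end{thebibliography}

\end{document}
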